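# Minimum HGR Correlation Between Discrete Vectors: The Gaussian Value Is Attained Under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can the Hirschfeld–Gebelein–Rényi (HGR) correlation between two discrete random vectors be, once all their pairwise marginals are fixed? Additive test functions show that it is at least the first canonical correlation, which is its value for Gaussian vectors. We prove that this bound is attained exactly when every letter has probability at least $\alpha$ and the correlation matrix of all the variables is within $c(\alpha)$ of the identity in operator norm. The radius $c(\alpha)>0$ does not depend on the length of either vector. The result contains a strengthening of the Komlós theorem for orthogonal matrices. For every such matrix $O$, there are two vectors of pairwise independent fair signs with $\mathbb E[\mathbf Y|\mathbf X]=\kappa O\mathbf X$ and $\mathbb E[\mathbf X|\mathbf Y]=\kappa O^T\mathbf Y$, where $\kappa>0$ is universal. The proof uses the recent solution of the Komlós problem and gives no efficient algorithm.

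## I. Introduction

The HGR correlation [1]–[3] of two random objects is
$$\rho_m(\mathbf X,\mathbf Y)=\sup_{f,g}\mathbb E[f(\mathbf X)g(\mathbf Y)],$$
where $f(\mathbf X)$ and $g(\mathbf Y)$ have mean zero and variance one. In high dimension it depends on far more than the low order marginals that can be estimated from data. Farnia, Razaviyayn, Kannan and Tse [4] proposed fitting the distribution that minimizes $\rho_m$ subject to those marginals, in analogy with the minimum information principle [5].

For continuous variables with two prescribed moments, they showed that the Gaussian distribution is a minimizer. For discrete features and one binary target, they derived a least squares lower bound and showed that it is tight near the uniform distribution. That neighborhood comes from a continuity argument in fixed dimension. The bound was later used to design minimax classifiers [6]. These results leave open whether discrete variables can do what Gaussian variables do when both vectors are long.

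**Question:** Given the pairwise marginals of $\mathbf X=(X_1,\dots,X_p)$ and $\mathbf Y=(Y_1,\dots,Y_q)$, is there a joint distribution under which no pair of functions is more correlated than the best pair of additive functions?

We answer yes for weakly dependent marginals, with a threshold independent of $p$ and $q$. The usual constructions do not give this. For two vectors of pairwise independent signs with small canonical correlation $\rho$, Krivine's Gaussian rounding [7] gives the bound $\sinh(\pi\rho/2)$ in place of $\rho$. The maximum entropy distribution need not be a minimizer (Remark 2).

There is a reason for the difficulty. A positive answer implies the Komlós conjecture for orthogonal matrices (Remark 1). Even this case was open [8] until Guo, Fang and Lu proved the conjecture [9]. We use the balancing lemma of Karingula and Lovett [10], in the convex order form developed by Ercan [11]. These results supply martingale couplings, in which one conditional expectation is linear. We need exact covariances, linear conditional expectations in both directions under the same coupling, and control of all nonlinear functions.

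Section II recalls the continuous case, and Section III states the results. Section IV constructs the laws of the two vectors, and Section V couples them. The main new tool is Theorem 3, which produces bounded vectors that are almost invariant in law under several rotations. We also borrow Fisher information bounds for barrier densities from [12], the use of expanders for almost additive functions from Kalton and Roberts [13], and stochastic localization from Eldan [14].

## II. Minimum HGR correlation distribution: continuous setting

Let two real random vectors have nonsingular covariances $\Sigma_X,\Sigma_Y$ and cross-covariance $\Sigma_{XY}$. Linear test functions give
$$\rho_m\ \ge\ \rho_m^{\rm lb}\triangleq\big\|\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}\big\|,\tag{1}$$
where $\|\cdot\|$ is the operator norm. It is classical that Gaussian vectors attain equality [15], [16].

Two properties account for this. Conditional expectation in either direction maps linear functions to linear functions. Its norm on the orthogonal complement of the affine functions is no larger than its norm on the linear functions. We will reproduce both properties on finite sets.

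## III. Minimum HGR correlation distribution: discrete setting

Now let all $p+q$ variables have finite alphabets. We are given a marginal for every pair of them. These marginals agree on single variables, and every letter has probability at least $\alpha\in(0,1/2]$. Let $\mathcal C$ be the class of joint distributions with these marginals.

For each variable with $m$ letters, choose a map $f$ from its alphabet to $\mathbb R^{m-1}$ with mean zero and identity covariance. Stack these maps into $F(\mathbf X)$ and $G(\mathbf Y)$. The marginals determine the matrix $\Sigma=\operatorname{Cov}(F,G)$, whose diagonal blocks, one per variable, are identities. For fair signs, $\Sigma$ is the ordinary correlation matrix.

A distribution lies in $\mathcal C$ exactly when $(F,G)$ has mean zero and covariance $\Sigma$. Inequality (1) applies to $F$ and $G$. For one binary target it is the bound of [4].

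**Theorem 1.** *For every $\alpha$ there is $c(\alpha)>0$ such that, for all $p$ and $q$, the condition $\|\Sigma-I\|\le c(\alpha)$ implies that $\mathcal C$ is nonempty and*
$$\min_{\mathbb P\in\mathcal C}\rho_m(\mathbf X,\mathbf Y)=\rho_m^{\rm lb}.$$

We deduce this from the case in which all canonical correlations are equal. Suppose that $F$ and $G$ both take values in $\mathbb R^n$. Let $T_1,T_2$ be $n\times n$ matrices such that each $T_rT_r^T$ has identity diagonal blocks. Define the finite sets
$$\mathcal X=\{T_1^{-1}F(\mathbf x)\},\qquad \mathcal Y=\{T_2^{-1}G(\mathbf y)\},$$
where $\mathbf x$ and $\mathbf y$ range over the product alphabets.

**Theorem 2.** *There are $c_0,\kappa>0$, depending only on $\alpha$, with the following property. If $\|T_rT_r^T-I\|\le c_0$ for $r=1,2$ and $0\le\rho\le\kappa$, then there are centered vectors $\mathsf X\in\mathcal X$ and $\mathsf Y\in\mathcal Y$, each with identity covariance, such that*
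$$\mathbb E[\mathsf Y|\mathsf X]=\rho\mathsf X,\qquad \mathbb E[\mathsf X|\mathsf Y]=\rho\mathsf Y,\qquad \rho_m(\mathsf X,\mathsf Y)=\rho .$$

*Proof of Theorem 1.* Let $F$ and $G$ have dimensions $n_1$ and $n_2$, and put $\rho=\rho_m^{\rm lb}$. If $c(\alpha)\le c_0$ is small enough, then $\rho\le\kappa$. Write $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}=\rho A$ with $\|A\|\le1$. The matrix
$$O=\begin{pmatrix}A&(I-AA^T)^{1/2}\\ (I-A^TA)^{1/2}&-A^T\end{pmatrix}$$
is orthogonal. Append $n_2$ fair signs to $\mathbf X$ and $n_1$ fair signs to $\mathbf Y$. Apply Theorem 2 with
$$T_1=(\Sigma_X\oplus I)^{1/2},\qquad T_2=(\Sigma_Y\oplus I)^{1/2}O^T.$$
The vectors $T_1\mathsf X$ and $T_2\mathsf Y$ have covariances $\Sigma_X\oplus I$ and $\Sigma_Y\oplus I$. Their cross-covariance $\rho T_1T_2^T$ has upper left block $\Sigma_{XY}$. Discarding the added signs therefore gives a member of $\mathcal C$, and it cannot increase $\rho_m$. Now apply (1). ∎

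## IV. From pairwise marginals to the laws of the two vectors

We work in the setting of Theorem 2, with $c_0\le1/10$. Constants $C$ depend only on $\alpha$ and may change from line to line. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

We write $\xi\le_{cx}\eta$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\eta)$ for all convex $\varphi$. By Strassen's theorem [17], this is equivalent to the existence of a coupling with $\mathbb E[\eta|\xi]=\xi$.

Let $B$ be one half of the matrix obtained by stacking $T_1$ and $T_2$. Then $\frac14I\preceq B^TB\preceq I$. Let $U_\pi$ have density
$$\pi(u)\propto\prod_j\big(1-(Bu)_j^2\big)_+^2 .$$
Since $-\nabla^2\log\pi\succeq4B^TB\succeq I$, its Poincaré constant is at most one [18].

Let $\|\xi\|_\pi$ be the least $t\ge0$ with $\xi\le_{cx}tU_\pi$. This is a norm on jointly distributed centered vectors. The norm of a mixture is at most the supremum of the norms of its components. Also,
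$$|B\xi|_\infty\le\|\xi\|_\pi\ \text{ almost surely},\qquad \operatorname{Cov}\xi\preceq\|\xi\|_\pi^2I.\tag{2}$$

The next two lemmas, proved in the Appendix, supply vectors of bounded norm.

**Lemma 1.** *The Fisher information matrix of $\pi$ is at most $72I$. Let $\xi=\int_0^1\tau_t\,d\omega_t$, where $\omega$ is a Brownian motion of any dimension and $\tau$ is predictable. If $\|\tau_t\|\le a$ and $|B\xi|_\infty\le a$ almost surely, then $\|\xi\|_\pi\le12a$.*

**Lemma 2.** *For $n\times d$ matrices $S_1,\dots,S_N$ of norm at most one, there is a centered random vector $\varepsilon\in\{\pm1\}^d$ with $\|S_l\varepsilon\|_\pi\le CN^{1/4}$ for every $l$.*

For $\rho>0$, the two regressions in Theorem 2 force the covariances of $\mathsf X$ and $\mathsf Y$ to agree. To obtain those regressions, we need agreement under a larger family of tests.

Call a symmetric real function $\beta(\xi,\eta)$ a **near-form** if it depends only on the joint law, is defined on all pairs of finite norm, and satisfies the following conditions.

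- **(N1)** For finite sums, $\big|\beta(\sum a_i\xi_i,\eta)-\sum a_i\beta(\xi_i,\eta)\big|\le\|\eta\|_\pi\sum|a_i|\,\|\xi_i\|_\pi$.
- **(N2)** If $\mathbb E[\eta|\xi]=0$, then $|\beta(\xi,\eta)|\le\|\xi\|_\pi\|\eta\|_\pi$.
- **(N3)** If $\xi$ is a countable mixture of vectors $\xi_i$ with weights $w_i$, then $\big|\beta(\xi,\xi)-\sum w_i\beta(\xi_i,\xi_i)\big|\le\sup_i\|\xi_i\|_\pi^2$.
- **(N4)** $\sup_{\|\xi\|_\pi\le1}|\beta(\xi,\xi)|<\infty$.

Write $[\xi,\eta]$ for the value of an unspecified near-form, and put $[\xi]=[\xi,\xi]$. For linear combinations $\Phi,\Psi$ of these symbols, $\Phi\approx\Psi$ means that $|\Phi-\Psi|$ is bounded uniformly over all near-forms. **The bound may depend only on $\alpha$ and on named auxiliary parameters, which will themselves be chosen as functions of $\alpha$.**

For every symmetric matrix $M$, however large, $\mathbb E[\xi^TM\eta]$ is a near-form. Hence a relation $\sum a_i[\xi_i]\approx0$ implies the exact identity $\sum a_i\operatorname{Cov}\xi_i=0$.

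Call $\Phi$ **$\theta$-small** if $\Phi\approx[\xi]-[\eta]$ with $\|\xi\|_\pi^2,\|\eta\|_\pi^2\le\theta$. We use two rules.

- The symbol $[\xi,\eta]$ is $\|\xi\|_\pi\|\eta\|_\pi$-small. To see this, rescale the vectors to equal norm and polarize using (N1).
- If boundedly many $\Phi_i$ are $\theta_i$-small, then $\sum a_i\Phi_i$ is $\theta$-small for $\theta=\sum|a_i|\theta_i$. To see this, scale the $i$th pair by $\sqrt{\theta/\theta_i}$, swap its members if $a_i<0$, and mix with weights $|a_i|\theta_i/\theta$.

Gaussian calculations rely on rotation invariance, which bounded vectors of the size we need do not have. The next theorem is our substitute.

Let $v$ be a random point of a standard probability space $V$. Consider seven maps
$$(v,u)\mapsto(s_av,\gamma_a(v)u)$$
of $V\times\mathbb R^d$, forming a family closed under inversion. Each $s_a$ is a measure-preserving bijection, and each $\gamma_a(v)$ is orthogonal. All functions of $v$ are assumed measurable.

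Let $\omega$ be a Brownian motion in $(\mathbb R^d)^k$, independent of $v$, and let $\gamma_a$ act on each of the $k$ blocks. For random vectors and matrices, put
$$\Theta_aU=\gamma_a^T\,U(s_av,\gamma_a\omega),\qquad \Theta_a\sigma=\gamma_a^T\,\sigma(s_av,\gamma_a\omega)\,\gamma_a .$$
Let $R(v)$ have $d$ columns, a fixed finite number of rows, and norm at most one. Set $R_1=I_k\otimes R$ and $R_2=\mathsf H\otimes R$, where $\mathsf H$ is an orthogonal Hadamard matrix, with entries $\pm k^{-1/2}$.

**Theorem 3.** *Let $L$ exceed an absolute constant, and let $k$ be the first power of two above $e^{L^4}$. There are predictable symmetric matrices $0\preceq\tau_t\preceq\sigma_t\preceq I$ such that the vectors*
$$U=\int_0^1\sigma_t\,d\omega_t,\quad P=\int_0^1\tau_t\,d\omega_t,\quad Q=U-P,\quad \Delta_a=U-\Theta_aU$$
*satisfy, almost surely and for almost every $t$:*

1. *$|R_1P|_\infty\le L$ and $|R_2Q|_\infty\le L$;*
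2. *$|R_1\Delta_a|_\infty$, $|R_2\Delta_a|_\infty$ and $\|\sigma_t-\Theta_a\sigma_t\|$ are at most $L^{-11/10}$;*
3. *$\mathbb E[\sigma_t|v]\succeq(1-1/L)I$.*

The proof is in the Appendix. What matters is that the product of the bounds in parts 1 and 2 tends to zero.

From now on $V$ is the two-dimensional torus, with shears $s_1(x,y)=(x+y,y)$ and $s_2(x,y)=(x,x+y)$.

**Lemma 3.** *For $0<\theta<1$ and $D\ge1$ there is $\Lambda=\Lambda(\theta,D)$ with the following property. Let $A_1,A_2,K_1,K_2$ be $n\times n$ matrix functions of $v$, with $A_r\succeq0$, and let $J(v)$ have $n$ columns. Suppose that all five have norm at most $D$ and that*
$$A_1^2-A_2^2=M+\sum_{j=1}^2(K_j-K_j\circ s_j),\tag{3}$$
*where $M$ is constant and $\|M\|\le1/\Lambda$. Then there is a random vector $\zeta$ such that*
$$\mathbb E[\zeta|v]=0,\qquad(1-\theta)I\preceq\operatorname{Cov}(\zeta|v)\preceq I,\qquad |J\zeta|_\infty\le\Lambda,\qquad \|A_r\zeta\|_\pi\le\Lambda,$$
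*and $[A_1\zeta]-[A_2\zeta]$ is $\theta$-small.*

*Proof.* By rescaling we may take $D=1$. Apply Theorem 3 with $d=2n$. Four of the seven maps are $(v,u)\mapsto(s_j^{\pm1}v,u)$. The other three fix $v$ and apply the symmetric orthogonal matrices
$$\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\begin{pmatrix}A_r&S_r\\S_r&-A_r\end{pmatrix}\quad(r=1,2),\qquad S_r=(I-A_r^2)^{1/2}.$$
Let $E_1,E_2$ be the coordinate projections from $\mathbb R^{2n}$ to $\mathbb R^n$. Let $\mathcal L$ consist of the fourteen matrices
$$E_1,\quad A_rE_1,\quad A_r^2E_1,\quad S_rE_2,\quad A_rS_rE_2,\quad K_jE_1,\quad (K_j\circ s_j)E_1,\quad ME_1/\|M\|,$$
omitting the last if $M=0$. Take $R$ to be one quarter of the stack of $JE_1$ and all $BZ$ with $Z\in\mathcal L$.

Let $Z,Z'$ be signed sums of at most two members of $\mathcal L$, and let $\Delta$ be any $\Delta_a$. Index the $k$ blocks by $l$. Lemma 1, applied conditionally on $v$, gives
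$$\|ZP_l\|_\pi,\ \|Z(\mathsf HQ)_l\|_\pi\le CL,\qquad \|Z\Delta_l\|_\pi,\ \|Z(\mathsf H\Delta)_l\|_\pi\le CL^{-11/10}.$$
In particular $\|ZU_l\|_\pi\le CL\sqrt k$. Define
$$\{Z,Z'\}=\frac1k\sum_l[ZU_l,Z'U_l].$$

Write $\sim$ for equality up to a $CL^{-1/10}$-small term. The averages of $[Z\Delta_l,Z'P_l]$ and of $[Z\Delta_l,Z'\Delta_l]$ are both $\sim0$. By (N1) and the orthogonality of $\mathsf H$,
$$\frac1k\sum_l[Z\Delta_l,Z'Q_l]\approx\frac1k\sum_l[Z(\mathsf H\Delta)_l,Z'(\mathsf HQ)_l]\sim0 .$$
Thus replacing $U$ by $\Theta_aU=U-\Delta_a$ changes $\{Z,Z'\}$ by a term that is $\sim0$. The seven maps preserve the law of $(v,\omega)$. It follows that
$$\{E_1,(K_j\circ s_j)E_1\}\sim\{E_1,K_jE_1\},\qquad\{Z\gamma,Z'\gamma\}\sim\{Z,Z'\}.\tag{4}$$
The second relation holds for each of the three reflections $\gamma$, provided $Z\gamma$ and $Z'\gamma$ are also of the permitted form.

The first reflection shows that $\{E_1,A_rS_rE_2\}\sim0$ and $\{S_rE_2,A_rE_1\}\sim0$. The other two give
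$$\{A_rE_1+S_rE_2,\ A_rE_1\}\sim\{E_1,\ A_r^2E_1+A_rS_rE_2\}.$$
Hence $\{A_rE_1,A_rE_1\}\sim\{E_1,A_r^2E_1\}$. By (3) and (4),
$$\{A_1E_1,A_1E_1\}-\{A_2E_1,A_2E_1\}\sim\{E_1,ME_1\},$$
and the right side is $CL^2k\|M\|$-small.

Let $\zeta=E_1U_l$, with $l$ chosen uniformly. Part 3 of Theorem 3 gives $(1-1/L)^2I\preceq\operatorname{Cov}(\zeta|v)\preceq I$. Part 1 gives $|J\zeta|_\infty\le CL\sqrt k$. Choose $L$ large, then $\Lambda$ large, and apply (N3). ∎

We record two facts for use with Lemma 3. First, for every $\Gamma\succeq0$ there is a vector $\eta$ with
$$\operatorname{Cov}\eta=\Gamma,\qquad\|\eta\|_\pi^2\le C\|\Gamma\|.\tag{5}$$
Indeed, for $\|\Gamma\|=1$, take $A_1=A_2=\Gamma^{1/2}$ and $\theta=1/4$. The covariance of $\Gamma^{1/2}\zeta$ lies between $\frac34\Gamma$ and $\Gamma$. Repeat on the remainder and sum independent vectors. Their norms decrease geometrically.

Second, every bounded centered function $g$ on $V$ can be written as
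$$g=\sum_{j=1}^2(g_j-g_j\circ s_j),\qquad\|g_j\|_{L^\infty}\le C\|g\|_{L^\infty}.\tag{6}$$
The shears have a spectral gap [19], that is, $\operatorname{Var}f\le C\sum_j\|f-f\circ s_j^{-1}\|_{L^2}^2$. Applying this to level sets and integrating gives $\|f-\mathbb Ef\|_{L^1}\le C\sum_j\|f-f\circ s_j^{-1}\|_{L^1}$. The Hahn–Banach theorem turns this inequality into (6).

The last ingredient says that rounding a sparse random set of variables creates only a small error.

**Lemma 4.** *Let $T\in\{T_1,T_2\}$. Let $y=(y_i)$ be a random family with finitely many values, where $y_i$ lies in the block of variable $i$ and $|y_i|\le\alpha^{-3/2}$. There are random signs such that $\chi=T^{-1}\sum_i\varepsilon_iy_i$ satisfies $\mathbb E[\chi|y]=0$ and $\|\chi\|_\pi\le C$.*

*Suppose also that $N\ge2$ is a power of two and $\mathbb P(y_i\ne0)\le1/(160N^3)$ for all $i$. Then the signs can instead be chosen so that $\mathbb E[\chi|y]=0$, $\|\chi\|_\pi\le CN^{1/4}$, and $[\chi]$ is $CN^{-1/2}$-small.*

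*Proof.* The first assertion is Lemma 2 with one matrix, applied conditionally on $y$.

For the second, take the union of $N$ random perfect matchings between two sets of $m$ vertices. The probability that some $s$ vertices span at least $2s$ edges is at most
$$\binom{2m}{s}\binom{Ns}{2s}\Big(\frac sm\Big)^{2s}\le\Big(\frac{e^3N^2s}{2m}\Big)^s .$$
The sum over $1\le s\le m/(40N^2)$ is less than one. Fix a multigraph in which no such set of these sizes occurs.

Label the edges by independent copies $y^e$ of $y$. For large $m$, the following holds with probability at least $1-N^{-1/2}$: for every $i$, at most $m/(80N^2)$ edges have $y_i^e\ne0$. Condition on such a labeling. For each $i$, Hall's theorem assigns each of those edges to one of its endpoints, with at most two edges assigned to any vertex.

Fix a vertex $x$, and index the columns of an $N\times N$ orthogonal Hadamard matrix $\mathsf H$ by its edges. Let $S_l$ have one column $\sqrt N\,\mathsf H_{le}T^{-1}y_i^e$ for each pair $(e,i)$ assigned to $x$. Each block occurs at most twice, so $\|S_l\|\le C$. Sign these pairs by Lemma 2, independently at different vertices.

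Let $\chi_{x,e}$ be the signed sum of the vectors $T^{-1}y_i^e$ assigned to $x$ from $e$. Then
$$\eta_{x,l}=\sum_e\mathsf H_{le}\chi_{x,e}$$
has norm at most $CN^{-1/4}$. Inverting $\mathsf H$ gives $\|\chi_{x,e}\|_\pi\le CN^{1/4}$.

For $e=xx'$, the vector $\chi_e=\chi_{x,e}+\chi_{x',e}$ signs all of $y^e$. By (N1) and (N2),
$$[\chi_e]\approx[\chi_{x,e}]+[\chi_{x',e}],\qquad\sum_e[\chi_{x,e}]\approx\sum_l[\eta_{x,l}].$$
On exceptional labelings, use the first assertion for each edge. Now choose an edge uniformly, so that its label has exactly the law of $y$. Averaging the displayed relations preserves their error bounds, whatever the value of $m$. By (N3), the good and exceptional labelings each contribute a $CN^{-1/2}$-small term. ∎

**Theorem 4.** *If $c_0$ is small enough in terms of $\alpha$, there are centered vectors $\mathsf X\in\mathcal X$ and $\mathsf Y\in\mathcal Y$, each with identity covariance, such that*
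$$U_\pi/C\ \le_{cx}\ \mathsf X,\mathsf Y\ \le_{cx}\ CU_\pi,\qquad[\mathsf X]\approx[\mathsf Y].$$

*Proof.* Call $(\xi_1,\xi_2)$ *admissible* if $\|\xi_r\|_\pi\le\alpha/2$ and all diagonal blocks of both matrices $\operatorname{Cov}(T_r\xi_r)$ equal $t_0I$, for one number $t_0$. By (2), $t_0<1/2$.

*Claim.* For every admissible pair there are $\mathsf X_1\in\mathcal X$, $\mathsf X_2\in\mathcal Y$ and an admissible pair $(\xi_1',\xi_2')$ such that $\xi_r\le_{cx}\mathsf X_r$, the norms $\|\mathsf X_r\|_\pi$ are bounded in terms of $\alpha$, and
$$[\mathsf X_1]-[\xi_1]+\tfrac14[\xi_1']\approx[\mathsf X_2]-[\xi_2]+\tfrac14[\xi_2'],\tag{7}$$
$$\operatorname{Cov}\mathsf X_1-\operatorname{Cov}\xi_1+\tfrac14\operatorname{Cov}\xi_1'\ \text{ is a multiple of }I.\tag{8}$$

To prove the claim, fix a small $\theta>0$. The constants $C$ below do not depend on $\theta$. Choose an integer $j_0\ge1$, a power of two $N$, and $\lambda>0$ so that
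$$4^{-j_0}\le\theta,\qquad N^{-1/2}\le\theta,\qquad\lambda4^{j_0}\le1/(160N^3).$$
Put $\theta_1=\alpha\lambda/2\le\theta$.

On side $r$ we run a martingale $z$ starting at $T_r\xi_r$. Let $a\ne b$ be letters of variable $i$, with probabilities $p_a,p_b$. Then $|f(a)|^2=1/p_a-1$ and $f(a)^Tf(b)=-1$. The barycentric coordinates of the block $z_i$, in the simplex with vertices $f(a)$, are
$$z_a=p_a\big(1+f(a)^Tz_i\big).$$
Initially $|z|_\infty\le\alpha$ by (2). Each block has dimension less than $1/\alpha$, so all $z_a$ are nonnegative.

*Step 1: moving close to the vertices.* We use equal time steps $h$ from $t=t_0$ to $t=1-\lambda$. Each step will add a covariance between $(1-\theta_1)hI$ and $hI$. Thus, at time $t$,
$$\Big|\frac{\mathbb E z_az_b}{p_ap_b}-(1-t)\Big|\le\frac{\theta_1}\alpha=\frac\lambda2.\tag{9}$$
For each pair $e=\{a,b\}$ of letters of the same variable, define
$$w_e=\sqrt{p_ap_b}\,\big(f(a)-f(b)\big),\qquad d_e=\frac{z_az_b}{\|z_az_b\|_{L^2}}\le\frac{2z_az_b}{\alpha^2\lambda},$$
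with $w_e$ placed in that variable's block. The matrix $W_r$ with columns $w_e$ satisfies $W_rW_r^T=I$.

Represent the current states on both sides as functions of $v$. Put
$$Z_r=T_r^{-1}W_r\operatorname{diag}(d_e),\qquad A_r=(Z_rZ_r^T)^{1/2}.$$
Polar decomposition gives $A_r=Z_rJ_r$ with $\|J_r\|\le1$. Apply (6) to each function $d_e^2-1$. Since the norm of a diagonal matrix is its largest entry in absolute value, this gives (3) with $D$ depending only on $\alpha$ and $\lambda$. The constant term is
$$M=T_1^{-1}T_1^{-T}-T_2^{-1}T_2^{-T},\qquad\|M\|\le3c_0 .$$

Let $\Lambda=\Lambda(\theta_1,D)$, and require $c_0\le\min(\theta,1/(3\Lambda))$. Take $\zeta$ from Lemma 3, with $J$ the stack of $J_1$ and $J_2$. On side $r$, add to $z$ the increment
$$\sqrt h\,T_rA_r\zeta=\sqrt h\sum_ed_e(J_r\zeta)_e\,w_e .$$
It is conditionally centered and has the promised covariance. It changes $z_a$ by at most $2\sqrt h\Lambda z_a/(\alpha^2\lambda)$. A number of steps depending only on $\alpha$ and $\theta$ therefore suffices to keep every block in its simplex.

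*Step 2: reaching the vertices.* At the end of Step 1, (9) gives $\mathbb E\sum_{a<b}z_az_b\le\lambda$ for every variable. This function is concave on the simplex, so the bound persists under further martingale steps.

First round the barycentric coordinates without bias to a very fine dyadic grid. The increment can be given norm at most $2^{-j_0}$. Indeed, every sufficiently small bounded centered vector $x$ satisfies $x\le_{cx}U_\pi$, as the conditional density $\pi(u)(1+x^T\operatorname{Cov}(U_\pi)^{-1}u)$ shows.

Next pass from mesh $2^{-j}$ to mesh $2^{-j+1}$, for decreasing $j\ge1$. In each block, an even number of barycentric coordinates are odd multiples of $2^{-j}$. Let $y_i=\sum\pm f(a)$ over those letters, with equally many signs of each kind. Add $2^{-j}\sum_i\varepsilon_iy_i$ to $z$, using Lemma 4. This keeps each block in its simplex.

For $j>j_0$, use the first assertion of that lemma. After multiplication by $T_r^{-1}$, these increments and the initial rounding have total norm at most $C2^{-j_0}$. We treat their sum as one martingale increment.

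For $j\le j_0$, the event $y_i\ne0$ implies $\sum_{a<b}z_az_b\ge4^{-j}$. Its probability is at most $\lambda4^j$, so the second assertion applies.

*Step 3: collecting the errors.* Let $\mathsf X_r=T_r^{-1}z$ at the end. There are boundedly many increments, each of bounded norm. By (N1) and (N2),
$$[\mathsf X_r]\approx[\xi_r]+h\sum_{\text{steps}}[A_r\zeta]+(\text{a }C\theta\text{-small term}).$$
The step lengths sum to at most one. By Lemma 3, there are $\eta_1,\eta_2$ with $\|\eta_r\|_\pi^2\le C\theta$ and
$$[\mathsf X_1]-[\xi_1]+[\eta_1]\approx[\mathsf X_2]-[\xi_2]+[\eta_2].$$

The matrix $\operatorname{Cov}\mathsf X_1-\operatorname{Cov}\xi_1+\operatorname{Cov}\eta_1$ is within $C\theta$ of $(1-\lambda-t_0)I$. By (5), there is an independent vector $\eta$ with $\|\eta\|_\pi^2\le C\theta$ whose covariance completes this matrix to a multiple of $I$. Put $\xi_r'=2(\eta_r+\eta)$. Then (7) and (8) hold. Choose $\theta$ so that $\|\xi_r'\|_\pi\le\alpha/2$.

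By (7), the identity (8) holds on side 2 with the same multiple. Since $\mathsf X_r$ is centered, each variable has its prescribed single marginal. Hence $\operatorname{Cov}(T_r\mathsf X_r)$ has identity diagonal blocks. Conjugating the two identities by $T_1$ and $T_2$ now shows that $(\xi_1',\xi_2')$ is admissible. This proves the claim.

*Step 4: iteration.* By (5), choose $\eta$ independent of $U_\pi$ with covariance $I-\operatorname{Cov}U_\pi$. Start from $\xi_1=\xi_2=(U_\pi+\eta)/C$, which is admissible for large $C$.

Apply the claim repeatedly. Let $\mathsf X$ and $\mathsf Y$ be the mixtures of its outputs with weights $\frac34\,4^{-j}$, for $j\ge0$. With these weights, the relations (7) telescope and their errors have a bounded sum. The terminal terms vanish by (N4). Thus (N3) gives $[\mathsf X]\approx[\mathsf Y]$.

The identities (8) also telescope, so the common covariance is a multiple of $I$. The diagonal blocks show that this multiple is one. Finally, the first component of each mixture dominates $U_\pi/C$ in convex order, and the other components dominate zero. Each mixture therefore dominates $3U_\pi/(4C)$. ∎

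## V. From the two laws to a joint distribution

*Proof of Theorem 2.* Let $\mu$ and $\nu$ be the laws in Theorem 4. We construct a signed coupling with two linear regressions, make it positive, and then damp its nonlinear part.

*Step 1: a signed coupling.* Fix $\phi:\mathcal X\to\mathbb R^n$ and $\psi:\mathcal Y\to\mathbb R^n$. Put
$$m=\max\ \mathbb E\big|\phi(\mathsf X)^T\mathsf Y-\mathsf X^T\psi(\mathsf Y)\big|,$$
where the maximum is over couplings of $\mu$ and $\nu$.

Given a $\sigma$-field $\mathcal F$, call $(\xi,\Phi)$ a *$\mu$-pair of size $a$* if, on an extension of the probability space,
$$(\xi,\Phi)=\mathbb E\big[S\cdot(\mathsf X,\phi(\mathsf X))\,\big|\,\mathcal F\big]$$
for some $\mathsf X\sim\mu$ and some random scalar $|S|\le a$. Define $\nu$-pairs $(\eta,\Psi)$ in the same way, using $\psi$. For pairs of sizes $a$ and $a'$, make the two extensions conditionally independent given $\mathcal F$. This gives
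$$\big|\mathbb E\,\Phi^T\eta-\mathbb E\,\xi^T\Psi\big|\le aa'm.\tag{10}$$

For each law $\xi$ of finite norm, Theorem 4 and Strassen's theorem provide functions $\Phi_\xi$ and $\Psi_\xi$ of $\xi$ that complete it to a $\mu$-pair and a $\nu$-pair of size $C\|\xi\|_\pi$. This holds for any $\mathcal F$ under which $\xi$ is measurable. Fix these functions and define
$$\beta_1(\xi,\eta)=\mathbb E\,\Phi_\xi^T\eta,\qquad\beta_2(\xi,\eta)=\mathbb E\,\xi^T\Psi_\eta .$$
By (10), they differ by at most $Cm\|\xi\|_\pi\|\eta\|_\pi$.

The function $\beta_1$ is linear in $\eta$ and vanishes when $\mathbb E[\eta|\xi]=0$. The function $\beta_2$ has the same properties with the arguments reversed. A mixture of $\mu$-pairs is a $\mu$-pair, so (10) also gives (N3) with a factor $Cm$. Condition (N4) holds because $\phi$ is bounded. Thus the symmetrization of $\beta_1$, divided by any number greater than $Cm$, is a near-form.

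Use $[\mathsf X]\approx[\mathsf Y]$, and apply (10) to the pairs $(\mathsf X,\phi(\mathsf X))$ and $(\mathsf Y,\psi(\mathsf Y))$. We obtain
$$\big|\mathbb E\,\phi(\mathsf X)^T\mathsf X-\mathbb E\,\mathsf Y^T\psi(\mathsf Y)\big|\le Cm.\tag{11}$$

The signed measures $\chi$ whose absolute value is at most $C$ times some coupling form a compact convex set. Since (11) holds for all $\phi$ and $\psi$, the separation theorem gives a member of this set with
$$\sum_y\chi(x,y)\,y=\mu(x)x,\qquad\sum_x\chi(x,y)\,x=\nu(y)y .$$
Define $\mathcal T:L^2(\nu)\to L^2(\mu)$ by $\mathcal Tg(x)=\sum_y\chi(x,y)g(y)/\mu(x)$. Acting coordinatewise, it satisfies $\mathcal T\mathsf Y=\mathsf X$ and $\mathcal T^*\mathsf X=\mathsf Y$.

*Step 2: positivity.* Theorem 4 and the symmetry of $\pi$ give $-\mathsf X/C\le_{cx}\mathsf X$. Hence there is an operator $\mathcal N_\mu$, equal to $C$ times a $\mu$-preserving Markov operator, with $\mathcal N_\mu\mathsf X=-\mathsf X$. Define $\mathcal N_\nu$ likewise.

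Let $\mathcal T_-$ correspond to the negative part of $\chi$, and set
$$\mathcal T'=\mathcal T+(I+\mathcal N_\mu)^*\,\mathcal T_-\,(I+\mathcal N_\nu).$$
This operator has a nonnegative kernel and satisfies the same two identities as $\mathcal T$. Choose $C_1=C_1(\alpha)$ so large that $a=C_1-\mathcal T'1$ and $b=C_1-\mathcal T'^*1$ are positive. We have $\mathbb Ea=\mathbb Eb$, and the two identities give $\mathbb E[a\mathsf X]=\mathbb E[b\mathsf Y]=0$. Therefore
$$\mathcal T''g=\frac1{C_1}\Big(\mathcal T'g+a\,\frac{\mathbb E[bg]}{\mathbb Eb}\Big)$$
is the conditional expectation operator of a coupling of $\mu$ and $\nu$. Both of its regressions are linear, with coefficient $1/C_1$.

*Step 3: damping nonlinear functions.* Couple $\mathsf X\sim\mu$ with $U\sim\pi$ so that $\mathbb E[U|\mathsf X]=\mathsf X/C$. For $0<r<1$, let
$$U'=rU+N_1+N_2,$$
where $N_1,N_2\sim\pi$ are independent of each other and of $(\mathsf X,U)$. Since $\|U'\|_\pi\le3$, we can draw $\mathsf X'\sim\mu$ from $U'$ with $\mathbb E[\mathsf X'|U']=U'/(3C)$. Let $\mathcal P$ be the multiple of $f\mapsto\mathbb E[f(\mathsf X')|\mathsf X]$ for which $\mathcal P\mathsf X=\mathsf X$. The multiplier is $3C^2/r$.

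Put $g(U')=\mathbb E[f(\mathsf X')|U']$ and $h(u)=\mathbb E[g(U')|U=u]$. Integration by parts gives
$$\nabla^2h(u)=r^2\,\mathbb E\big[g(U')\,\nabla\log\pi(N_1)\,\nabla\log\pi(N_2)^T\,\big|\,U=u\big].$$
By Lemma 1 and independence, the matrix of scores has covariance at most $72^2I$. Hence $\mathbb E\|\nabla^2h(U)\|_{\rm HS}^2\le72^2r^4\|f\|_{L^2}^2$.

Two applications of the Poincaré inequality show that $h$ is within $72r^2\|f\|_{L^2}$ of an affine function in $L^2(\pi)$. Since $\mathbb E[U|\mathsf X]$ is linear, $\mathcal Pf$ is within $Cr\|f\|_{L^2}$ of an affine function in $L^2(\mu)$.

Now define
$$\mathcal G_-=\mathcal N_\mu+\mathcal N_\mu^*+\mathcal N_\mu^*\mathcal N_\mu,\qquad\mathcal G=\mathcal P+\mathcal P^*+\mathcal P^*\mathcal G_-\mathcal P .$$
Both are self-adjoint multiples of Markov operators. Direct substitution gives $\mathcal G_-\mathsf X=-\mathsf X$ and $\mathcal G\mathsf X=\mathsf X$.

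Let $f$ be a unit vector orthogonal to the affine functions. Write $\mathcal Pf=\ell+e$, where $\ell$ is linear and $e$ is orthogonal to the affine functions. Then $\|e\|_{L^2}\le Cr$. For a small enough $r=r(\alpha)$,
$$\langle f,\mathcal Gf\rangle=2\langle f,e\rangle-\|\ell\|_{L^2}^2+\langle e,\mathcal G_-e\rangle\le\tfrac12 .$$

Write $\mathcal G1=C_2$. The Markov operator $\bar{\mathcal G}=(C_2I+\mathcal G)/(2C_2)$ multiplies linear functions by $(C_2+1)/(2C_2)$. Its norm on the complement of the affine functions is at most $(C_2+\frac12)/(2C_2)$. Choose $j$ so that
$$\Big(\frac{C_2+1/2}{C_2+1}\Big)^j\le\frac1{C_1},\qquad\text{and put}\qquad\kappa=\frac1{C_1}\Big(\frac{C_2+1}{2C_2}\Big)^j .$$

Because $\mathcal T''^*$ preserves affine functions, $\mathcal T''$ maps their orthogonal complement in $L^2(\nu)$ into their orthogonal complement in $L^2(\mu)$. Thus $\bar{\mathcal G}^{\,j}\mathcal T''$ has norm at most $\kappa$ there. Both of its regressions are linear with coefficient $\kappa$, so its coupling proves the theorem for $\rho=\kappa$. Mixing with $\mu\otimes\nu$ gives every smaller $\rho$. ∎

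**Remark 1.** Take fair signs, $T_1=I$ and $T_2=O$ orthogonal. Theorem 2 gives two vectors of pairwise independent signs with
$$\mathbb E[\mathbf Y|\mathbf X]=\kappa O\mathbf X,\qquad\mathbb E[\mathbf X|\mathbf Y]=\kappa O^T\mathbf Y.$$
In particular, $|O\mathbf X|_\infty\le1/\kappa$ almost surely.

Such a discrepancy bound is forced by Theorem 1 itself. Suppose that $\Sigma_X=\Sigma_Y=I$, $\Sigma_{XY}=\rho O^T$ and $\rho_m=\rho>0$. Then $\mathbb E[Y_j|\mathbf X]$ has $L^2$ norm at most $\rho$ and inner product $\rho$ with $(O\mathbf X)_j$. It therefore equals $\rho(O\mathbf X)_j$, and so $|O\mathbf X|_\infty\le1/\rho$.

**Remark 2.** In that example, let $O$ be an orthogonal Hadamard matrix and let $n^{-1/2}<\rho<c(1/2)$. Every minimizer must omit some values of $\mathbf X$. By Theorem 1 these marginals are interior to the feasible set, so the maximum entropy distribution has full support and is not a minimizer.

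Support also matters for one target. Theorem 4 of [4] states that the bound is tight only if a least squares predictor stays within the range of the target on the whole product alphabet. That direction needs a minimizer under which $\mathbf X$ has full support. For example, let $\mathbf X$ be uniform on the vectors in $\{\pm1\}^4$ with product $-1$, and let $Y=\frac12\sum_iX_i\in\{\pm1\}$. The bound equals one and is tight, although the predictor equals two at $(1,1,1,1)$.

**Remark 3.** A constant radius is the largest possible order in Theorem 1, since $\Sigma$ need not be positive semidefinite once $\|\Sigma-I\|>1$. Our constant is very small, and we do not know whether its dependence on $\alpha$ is necessary. The hypothesis restricts correlations within each vector as well as between them. When the canonical correlations are unequal, we prove the exact value of the minimum, but we do not claim that every coordinate has an additive regression.

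## Appendix

All constants in this appendix are absolute.

### A. Proof of Lemma 1

Consider a density proportional to $\pi(u)e^{c^Tu-u^TQu/2}$, with $Q\succeq0$. Suppose that its mean $x$ satisfies $|Bx|_\infty\le1/2$.

Each slack $S=1\pm(Bu)_j$ has a density $s^2h(s)$ with $h$ log-concave, by Prékopa's theorem. The sequence $m_r=\int_0^\infty s^rh(s)\,ds/r!$ is log-concave [20]. Hence
$$\mathbb E[S^{-2}]\,(\mathbb ES)^2=\frac92\,\frac{m_0m_3^2}{m_2^3}\le\frac92,$$
and so $\mathbb ES^{-2}\le18$.

The density vanishes quadratically at the boundary, so its Fisher information equals the expected Hessian of its negative logarithm. The second derivative of $-2\log(1-t^2)$ is $2(1-t)^{-2}+2(1+t)^{-2}$. The Fisher information is therefore at most $Q+72I$. Taking $c=0$ and $Q=0$ proves the first assertion. In general, the Cramér–Rao inequality shows that the covariance $\Gamma$ satisfies
$$\Gamma^{-1}\preceq Q+72I.\tag{12}$$

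For the second assertion, rescale so that $a=1/12$. Let $\pi_t$ be the density above with parameters $(c_t,Q_t)$, mean $x_t$ and covariance $\Gamma_t$. Starting from zero, solve the localization equations [14]
$$dc_t=Z_t\,(d\omega_t+Z_t^Tx_t\,dt),\qquad dQ_t=Z_tZ_t^T\,dt,\qquad Z_t=\Gamma_t^{-1}\tau_t .$$
The coefficients are locally Lipschitz in $(c,Q)$. Until explosion, Itô's formula gives
$$d\pi_t(u)=\pi_t(u)(u-x_t)^TZ_t\,d\omega_t,\qquad dx_t=\tau_t\,d\omega_t .$$

Thus $x_t$ is the conditional expectation of $\xi$ at time $t$, and $|Bx_t|_\infty\le1/12$. By (12),
$$\|Q_t\|\le\frac1{144}\int_0^t(72+\|Q_s\|)^2\,ds.$$
It follows that $\|Q_t\|\le72$ for $t\le1$. The coefficients stay bounded, so there is no explosion.

Draw $U$ from $\pi_1$. For every measurable set $A$, the process $\pi_t(A)$ is a bounded martingale, so $U$ has law $\pi$. Its conditional mean is $x_1=\xi$. Hence $\xi\le_{cx}U_\pi$. ∎

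### B. Proof of Lemma 2

Put $\lambda=N^{1/4}$. Let $Z$ have the even density proportional to
$$e^{-|z|^2/2}\prod_{l,j}(1-t_{lj}^4)_+^2,\qquad t_{lj}=(BS_lz)_j/\lambda .$$
This is a standard Gaussian density times a log-concave function. By Caffarelli's theorem [21], $Z$ is a $1$-Lipschitz image of a standard Gaussian. The Clark–Ocone formula then represents it as a Brownian integral with integrand of norm at most one. Lemma 1 gives $\|S_lZ\|_\pi\le12\lambda$. It remains to find signs with $\varepsilon\le_{cx}CZ$.

The function $V(t)=-2\log(1-t^4)$ satisfies $V''(t)\le32t^2/(1-t^4)^2$. Each nonzero $t_{lj}$ has density proportional to $(1-t^4)^2q(t)$, where $q$ is an even, $\lambda^2$-strongly log-concave probability density on $[-1,1]$. We have $\mathbb E_qt^2\le\lambda^{-2}$. Unimodality gives $\mathbb E_qt^4\le1/5$, so $\mathbb E_q(1-t^4)^2\ge3/5$. Hence $\mathbb EV''(t_{lj})\le54/\lambda^2$.

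The Fisher information of $Z$ is therefore at most $(1+54N/\lambda^4)I=55I$. Translation by $x$ changes its law by at most $\frac12\sqrt{55}\,|x|$ in total variation. For a suitable $C$, translation by any $6e_i$ changes the law of $Z'=CZ$ by at most $1/4$.

We use [10, Lemma 1.4]. It states that if a finitely supported centered law is within total variation $1/3$ of each of its translates by $6v_i$, then some signed sum $\sum_i\pm v_i$ lies in the convex hull of its support. Convex order versions appear in [11]. We derive the form needed here.

Fix a convex function $\varphi$ and $\delta>0$. Round $Z'$ to a fine grid $m^{-1}\mathbb Z^d$, and take many independent copies. Condition on the event that the empirical averages of both $\varphi(z)$ and $\varphi(-z)$ are at most $\mathbb E\varphi(Z')+\delta$. This event can be given probability at least $0.99$.

The conditioned law is symmetric and satisfies the hypothesis of the cited lemma for all coordinate vectors. Hence the convex hull of its support contains a sign vector. By convexity, some block $\varepsilon$ of that vector has $\varphi(\varepsilon)\le\mathbb E\varphi(Z')+\delta$.

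Thus $\min_{\{\pm1\}^d}\varphi\le\mathbb E\varphi(Z')$ for every convex $\varphi$. The minimax theorem gives one law on $\{\pm1\}^d$ with $\varepsilon\le_{cx}Z'$. ∎

### C. Proof of Theorem 3

We slow the diffusion in the direction of any constraint that is close to being violated, as in the Dikin walk [22]. The slowing is shared between $U$ and the vectors $\Theta_aU$, and a small matrix power makes it almost the same for all of them. The splitting $U=P+Q$ between two bases follows the idea of Kashin's decomposition [23].

Put $\epsilon=L^{-5/2}$ and $\ell=L^{-11/10}$. Fix a cutoff $\delta\in(0,1/2)$, and define
$$g(x)=\max(1-x^2,\delta),\qquad w(x)=\Big(\big(\tfrac{3}{4g(x)}\big)^{1/\epsilon}-1\Big)_+^2 .$$
Where $g>\delta$, differentiation gives, for $r\ge1$,
$$(g^{-r})''\le10r^2g^{-r-2},\qquad w''\le80\epsilon^{-2}g^{-2}\big(w+\mathbf 1_{|x|\ge1/2}\big).\tag{13}$$
The second bound uses $(3/(4g))^{2/\epsilon}\le2(1+w)$. The same inequality gives $(1+w)^{-\epsilon}\le4g^2$ everywhere.

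*The equations.* In this proof, $U,P,Q,\Delta_a$ denote the integrals up to time $t$. We monitor fifteen families of martingales, each indexed by rows $b$:
$$M=b^TQ/L\quad(b\text{ a row of }R_2),\qquad M=b^T\Delta_a/\ell\quad(b\text{ a row of }R_1\text{ or }R_2).$$
For the rows $b_j$ of $R_1$, also put $N_j=b_j^TP/L$. Define
$$H_0=\sum_Mw(M)\,bb^T,\qquad H=\sum_{m\ge0}\Big(\frac1{14}\sum_{a=1}^7\Theta_a\Big)^mH_0,\qquad H_1=\frac1{L^2}\sum_j\frac{b_jb_j^T}{g(N_j)^2},$$
and set
$$\sigma=(I+H)^{-\epsilon},\qquad\tau=(\sigma^{-1}+H_1)^{-1}.$$
Then $0\preceq\tau\preceq\sigma\preceq I$.

Each $\Theta_a$ preserves adaptedness and is an isometry of $L^2$ and $L^\infty$. Also, $\Theta_aU=\int\Theta_a\sigma\,d\omega$. For fixed $\delta$, the coefficients are bounded and are Lipschitz functions of $(U,P)$ in $L^2$ of the whole probability space. Picard iteration therefore gives a solution.

*Slow variation.* The definition of $H$ gives $H\succeq\Theta_aH/14$. The family is closed under inversion, so also $\Theta_aH\succeq H/14$. Operator monotonicity of $x^\epsilon$ now gives
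$$14^{-\epsilon}\sigma\preceq\Theta_a\sigma\preceq14^\epsilon\sigma .$$
For large $L$, it follows that
$$\sigma-\Theta_a\sigma=\sigma^{1/2}E\,\sigma^{1/2},\qquad\|E\|\le3\epsilon\le\ell.\tag{14}$$

Call the time derivative of a martingale's quadratic variation its *rate*. For each monitored $M$ we have $H\succeq w(M)bb^T$ and $|b|\le1$. Hence
$$b^T\sigma b\le(1+w(M))^{-\epsilon}\le4g(M)^2.$$
For the family built from $Q$, use $|(\sigma-\tau)b|^2\le b^T\sigma b$. For the others, use (14) and $9\epsilon^2/\ell^2\le L^{-2}$. In every case the rate of $M$ is at most $4g(M)^2/L^2$.

*The potential.* All expectations and probabilities below are conditional on $v$. Let a bar denote stopping when the square of the process first reaches $1-\delta$. Put
$$y(t)=\operatorname*{ess\,sup}_v\ \max_M\ \mathbb E\,w(\bar M_t).$$
Since $w(M_t)\le w(\bar M_t)$, both $\mathbb EH$ and $\mathbb E\Theta_aH$ are at most $30y(t)I$. Itô's formula and (13) give
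$$\mathbb E\,w(\bar M_t)\le160L^3\int_0^t\Big(y(s)+\mathbb P\big(|M_s|\ge\tfrac12\big)\Big)\,ds.\tag{15}$$
We will show that
$$\mathbb P\big(|M_t|\ge\tfrac12\big)\le C\int_0^ty(s)\,ds+Ce^{-L^4/C}.\tag{16}$$

First let $M=b^T\Delta_a/\ell$. Since $0\preceq I-\sigma\preceq\epsilon H$, its rate is at most
$$2\epsilon\ell^{-2}\,b^T(H+\Theta_aH)b.$$
As $\epsilon\le\ell^2$, Chebyshev's inequality gives (16).

Now let $M=b^TQ/L$. We have $\sigma-\tau\preceq I-\tau\preceq\tau^{-1}-I\preceq\epsilon H+H_1$. So its rate is at most
$$L^{-2}\big(\epsilon\,b^THb+b^TH_1b\big).\tag{17}$$
By Markov's inequality, $\mathbb P(\epsilon\,b^THb>L^{-2})\le Cy(t)$.

To bound $b^TH_1b$, put $c_j=(b^Tb_j)^2$. Then $\sum_jc_j\le1$. Because $b$ is a row of $R_2$ and $b_j$ is a row of $R_1$, we also have $c_j\le1/k$.

The rate of $N_j$ is at most $L^{-2}b_j^T(I+H_1)^{-1}b_j\le g(N_j)^2$. By (13), each process $e^{-5r^2t}g(\bar N_j)^{-r}$ with $r\ge1$ is a supermartingale. Taking $r=6$ gives $\mathbb E\,g(\bar N_j)^{-6}\le C$. Taking $r=2$ gives
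$$e^{-20t}g(\bar N_j)^{-2}\le1+m_j(t),$$
where $m_j$ is the stochastic integral in Itô's formula.

Since $\|R_1\|\le1$, $\|\tau\|\le1$ and $|(g^{-2})'|\le4g^{-3}$, the rate of $\sum_jc_jm_j$ is at most
$$16\sum_jc_j^2\,g(\bar N_j)^{-6}.$$
Its expectation is at most $C/k$. Hence, at each time, $\sum_jc_jm_j\le1$ outside an event of probability $C/k$. Outside that event, $b^TH_1b\le2e^{20}/L^2$.

By (17), the rate of $M$ at time $t$ is therefore at most $C/L^4$, except with probability $C(y(t)+1/k)$. It is always at most one. Split the stochastic integral for $M$ according to whether the smaller bound holds. The exponential martingale inequality bounds the first part, and Chebyshev's inequality bounds the second. Since $k\ge e^{L^4}$, this proves (16).

Combining (15) and (16) with Gronwall's inequality gives, for $t\le1$,
$$y(t)\le CL^3\exp\big(CL^3-L^4/C\big).$$
For large $L$ this is at most one, uniformly in $\delta$ and in all dimensions. Consequently $\mathbb E\sigma_t\succeq(1-30\epsilon)I\succeq(1-1/L)I$.

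*Removing the cutoff.* A monitored process reaches its stopping level with probability at most $1/w(1)$. Each $N_j$ does so with probability at most $e^{20}\delta^2$. Both bounds tend to zero with $\delta$. All these processes are bounded in $L^2$ uniformly in $\delta$. Hence the expected excess of each terminal absolute value over one tends to zero.

Take a weak $L^2$ limit of the predictable processes $(\sigma,\tau)$ along a sequence $\delta\to0$. Stochastic integration and the maps $\Theta_a$ are bounded linear operations. The order constraints, the bound on $\|\sigma-\Theta_a\sigma\|$, and the bound on $\mathbb E[\sigma|v]$ define closed convex sets, so they hold in the limit.

Each expected excess, averaged over $v$, is a continuous convex function of $(\sigma,\tau)$. It is therefore weakly lower semicontinuous and vanishes in the limit. This gives all three assertions. ∎
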